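\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=30mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newcommand{\pd}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\| #1 \|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the optimality conditions for drug dosage and treatment time in a diffuse interface tumor model}
\author{Claude}
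\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garcke, Lam and Rocca derived first order necessary conditions for the optimal drug concentration and treatment time in a Cahn--Hilliard tumor model with a nutrient. Their setting is a bounded three-dimensional domain, a regular potential of at most quartic growth, and an objective whose terminal terms are averaged over a short time window. We give a short, self-contained proof of their theorem under hypotheses implied by theirs. A single contraction lemma solves the state equations and the adjoint system, and shows that the phase field is Lipschitz in the control with respect to the maximum norm. The condition for the control then follows by testing the difference of two states with the adjoint variables. Neither a linearized system nor the differentiability of the control-to-state mapping is used.
\end{abstract}

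\section{Introduction}

Let $\Omega \subset \R^3$ be a bounded domain with $C^3$-boundary $\Gamma$, let $T>0$ and put $Q := \Omega\times(0,T)$. Garcke, Lam and Rocca \cite{GLR} describe a tumor under chemotherapy by the system
\begin{subequations}\label{state}
\begin{alignat}{2}
\pd_t\varphi &= \Delta\mu + (\cP\sigma-\cA-\alpha u)h(\varphi) &\quad& \text{in } Q, \label{state:phi}\\
\mu &= A\Psi'(\varphi) - B\Delta\varphi && \text{in } Q, \label{state:mu}\\
\pd_t\sigma &= \Delta\sigma - \cC\sigma h(\varphi) + \cB(\sigma_S-\sigma) && \text{in } Q, \label{state:sigma}\\
\pd_\nu\varphi &= \pd_\nu\mu = \pd_\nu\sigma = 0 && \text{on } \Gamma\times(0,T),\\
\varphi(0) &= \varphi_0, \quad \sigma(0)=\sigma_0 && \text{in } \Omega.
\end{alignat}
\end{subequations}
The unknowns are the phase field $\varphi$, which distinguishes tumor ($\varphi=1$) from healthy tissue ($\varphi=-1$), its chemical potential $\mu$, and the nutrient $\sigma$. The control $u$ is the drug concentration and takes values in $[0,1]$. The model case for $\Psi$ is $\frac14(1-s^2)^2$. The function $h$ localizes proliferation, apoptosis, drug action and nutrient consumption to the tumor, and $\sigma_S$ is the nutrient level in the blood vessels.

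A treatment that ends at time $\tau$ has the cost
\begin{equation}\label{cost}
\begin{aligned}
J_r(\varphi,u,\tau) &= \frac{\beta_Q}{2}\int_0^\tau\!\!\int_\Omega \abs{\varphi-\varphi_Q}^2
+ \frac{1}{2r}\int_{\tau-r}^{\tau}\int_\Omega \Big(\beta_\Omega\abs{\varphi-\varphi_\Omega}^2+\beta_S(1+\varphi)\Big)\\
&\quad + \frac{\beta_u}{2}\int_Q \abs{u}^2 + \beta_T\tau .
\end{aligned}
\end{equation}
Here $\varphi_Q$ and $\varphi_\Omega$ are targets, $r>0$ is the length of the averaging window, and $\varphi(t):=\varphi_0$ for $t<0$. Given a convex set $\Uad$ of admissible controls, the problem is to
\begin{equation}\tag{P}\label{P}
\text{minimize } J_r(\varphi,u,\tau) \text{ over } (u,\tau)\in\Uad\times[0,T], \text{ where } \varphi \text{ solves \eqref{state}}.
\end{equation}

The main result of \cite{GLR}, Theorem 2.7 there, gives first order necessary conditions for \eqref{P}. Its proof constructs the state by Galerkin approximations and Schauder's theorem, and solves a linearized system and an adjoint system by two further Galerkin approximations. It then establishes the Fr\'echet differentiability of the control-to-state mapping and finally eliminates the linearized variables. The passage through a linearized system is the usual one for tumor models. See \cite{CGRS} for a fixed final time, \cite{CRW,Signori} for a free final time, and \cite{CCR,CRS} for recent work. For a relaxed version of the model, Sprekels and Tr\"oltzsch \cite{ST} obtain the differentiability from the implicit function theorem, starting from a known well-posedness result and a Galerkin analysis of the linearization.

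We reprove the theorem of \cite{GLR} in full (Theorem~\ref{thm:main} below), together with the existence and uniqueness of the states and adjoint states that appear in it. The argument rests on two observations.
\begin{enumerate}
\item In three dimensions, $\Delta e^{-tB\Delta^2}$ maps $L^2$ to $L^\infty$ with norm $O(t^{-7/8})$, which is integrable at $t=0$. After truncation, \eqref{state} is therefore solved by a contraction with $\varphi$ measured in the maximum norm. The same bound removes the truncation, and the same contraction lemma gives uniqueness, continuous dependence and the adjoint state.
\item The nonlinearities are affine in $(\sigma,u)$, so their Taylor remainder contains the increment of $\varphi$ as a factor. As this increment is controlled in the maximum norm, the difference of two states can be tested directly with the adjoint variables, at the price of a quadratic error.
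\end{enumerate}
The results of \cite{GLR} on the linearized system and on the differentiability of the control-to-state mapping are thus not needed, and we do not reprove them.

The individual tools are classical. For semilinear parabolic equations in integral form we refer to Henry \cite{Henry}, for the Cahn--Hilliard equation in this framework to Dlotko \cite{Dlotko}, and for mild state and adjoint equations in optimal control to Tr\"oltzsch \cite{Troeltzsch}. The weighted norm in Lemma~\ref{lem:fix} is Bielecki's \cite{Bielecki}. Expressing the increment of the cost through the adjoint state goes back to Rozonoer \cite{Rozonoer}; compare \cite{RZ} for parabolic equations and \cite{CPSA} for an exact increment formula with globally Lipschitz nonlinearities. The comparison argument for $\sigma$ and the energy estimate follow \cite{GLR}, and both are proved again here. Our contribution is to combine these tools so that most steps of the original proof disappear.

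\paragraph{Plan of the paper.} Section~\ref{sec:results} lists the hypotheses and the theorems. Section~\ref{sec:state} treats the state equations, and Section~\ref{sec:min} the existence of minimizers. The adjoint system and the optimality conditions are the subject of Section~\ref{sec:fonc}.

\section{General assumptions and main results}\label{sec:results}

\paragraph{Notation.} We write $L^p$ and $H^k$ for the Lebesgue and Sobolev spaces on $\Omega$, and set
\[
W:=\{v\in H^2:\pd_\nu v=0 \text{ on }\Gamma\},\quad Q_\tau:=\Omega\times(0,\tau),\quad
\cU:=\{u\in L^\infty(Q): 0\le u\le 1\}.
\]
The letter $C$ denotes constants that may depend on the data but not on the controls. The nonlinear terms of \eqref{state} are collected in the vector
\begin{equation}\label{F}
F(\varphi,\sigma,u)=(F_1,F_2,F_3):=\Big((\cP\sigma-\cA-\alpha u)h(\varphi),\; A\Psi'(\varphi),\; \cB(\sigma_S-\sigma)-\cC\sigma h(\varphi)\Big),
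\end{equation}
whose dependence on $(x,t)$ through $\sigma_S$ is not displayed.

\paragraph{Useful preliminaries.} Besides the inequalities of Poincar\'e and Gronwall and the embeddings $H^1\subset L^6$ and $H^2\subset C(\overline\Omega)$, we use the following standard facts.
\begin{itemize}
\item The operator $-\Delta$ with domain $W$ is self-adjoint in $L^2$ and has an orthonormal basis of eigenfunctions $e_i$ with eigenvalues $\lambda_i\ge0$. Moreover $\norm{v}_{H^{k+2}}\le C(\norm{\Delta v}_{H^k}+\norm{v}_{L^2})$ for $v\in W$ and $k=0,1$; see \cite[Chapter 2]{Grisvard}.
\item For $v\in H^2$, the Gagliardo--Nirenberg inequality \cite[Part 1, Theorem 10.1]{Friedman} gives
\begin{equation}\label{GN}
\norm{v}_{L^\infty}\le C\norm{v}_{H^2}^{3/4}\norm{v}_{L^2}^{1/4},\qquad
\norm{\nabla v}_{L^4}^2\le C\norm{v}_{H^2}\norm{v}_{L^\infty}.
\end{equation}
\item The space $H^1(0,T;L^2)\cap C([0,T];W)$ is compactly embedded in $C(\overline Q)$; see \cite[\S 8, Corollary 4]{Simon}.
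\end{itemize}

\begin{assump}\label{ass:main}\
\begin{itemize}
\item[$(\mathrm{A1})$] $\varphi_0\in W$, $\sigma_0\in H^1$, $\sigma_S\in L^\infty(Q)$, and $0\le\sigma_0,\sigma_S\le1$ almost everywhere. The targets satisfy $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in L^2(-r,T;L^2)$.
\item[$(\mathrm{A2})$] $h\in C^2(\R)$ and $0\le h\le1$. The constants $A,B,\alpha,r,\beta_u,\beta_T$ are positive, and $\cP,\cA,\cB,\cC,\beta_Q,\beta_\Omega,\beta_S$ are nonnegative.
\item[$(\mathrm{A3})$] $\Uad$ is a nonempty convex subset of $\cU$.
\item[$(\mathrm{A4})$] $\Psi\in C^3(\R)$ is nonnegative, and for some $k>0$ and all $s\in\R$,
\[
\abs{\Psi'(s)}\le k(1+\Psi(s)),\qquad \abs{\Psi'(s)}\le k(1+\abs{s}^3).
\]
\end{itemize}
\end{assump}

\begin{assump}\label{ass:time}
$\varphi_Q\in C([0,T];L^2)$ and $\varphi_\Omega\in C([-r,T];L^2)$.
\end{assump}

Both assumptions follow from Assumptions 2.1 and 2.2 of \cite{GLR}, where $\Uad=\cU\cap L^\infty(0,T;L^\infty)$, $\varphi_0\in H^3\cap W$, and the targets are $H^1$ in time.

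To identify our solutions with those of \cite{GLR}, we prove uniqueness in a wide class. We say that an equation \emph{holds weakly} if it holds in the sense of distributions in time after testing with any $\zeta\in W$ and moving each Laplacian onto $\zeta$. A \emph{weak solution} of \eqref{state} consists of $\varphi\in C(\overline Q)$, $\mu\in L^2(Q)$ and $\sigma\in C([0,T];L^2)$ with $0\le\sigma\le1$, such that the initial values are attained and \eqref{state:phi}--\eqref{state:sigma} hold weakly.

\begin{thm}[Well-posedness]\label{thm:state}
Let Assumption~\ref{ass:main} hold. For each $u\in\cU$, system \eqref{state} has exactly one weak solution. It satisfies the equations almost everywhere, and
\begin{equation}\label{reg}
\begin{aligned}
\varphi&\in H^1(0,T;L^2)\cap C([0,T];W)\cap L^2(0,T;H^3),\\
\mu&\in C([0,T];L^2)\cap L^2(0,T;W),\\
\sigma&\in H^1(0,T;L^2)\cap C([0,T];H^1)\cap L^2(0,T;W).
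\end{aligned}
\end{equation}
The solutions belonging to $u,\bar u\in\cU$ obey $\norm{\varphi}_{C(\overline Q)}\le C$ and
\begin{equation}\label{lip}
\norm{\varphi-\bar\varphi}_{C(\overline Q)}+\norm{\sigma-\bar\sigma}_{C([0,T];L^2)}\le C\norm{u-\bar u}_{L^2(Q)}.
\end{equation}
\end{thm}

We write $\cJ(u,\tau):=J_r(\varphi,u,\tau)$, where $\varphi$ is the state belonging to $u$.

\begin{thm}[Existence of a minimizer]\label{thm:min}
If Assumption~\ref{ass:main} holds and $\Uad$ is closed in $L^2(Q)$, then \eqref{P} has a minimizer.
\end{thm}

Existence for the admissible set of \cite{GLR} follows from this; see Remark~\ref{rem:proj}. Next, fix $\bar u\in\cU$ with state $(\bar\varphi,\bar\mu,\bar\sigma)$, fix $\tau\in[0,T]$, and put
\[
g:=\beta_Q(\bar\varphi-\varphi_Q)+\tfrac1{2r}\chi_{(\tau-r,\tau)}(t)\big(2\beta_\Omega(\bar\varphi-\varphi_\Omega)+\beta_S\big)\in L^2(Q).
\]
The adjoint system of $(\bar u,\tau)$ consists of the equations
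\begin{equation}\label{adj}
\begin{aligned}
-\pd_tp+B\Delta q&=h'(\bar\varphi)(\cP\bar\sigma-\cA-\alpha\bar u)p+A\Psi''(\bar\varphi)q-\cC h'(\bar\varphi)\bar\sigma\rho+g,\\
q&=\Delta p,\\
-\pd_t\rho-\Delta\rho&=\cP h(\bar\varphi)p-(\cB+\cC h(\bar\varphi))\rho
\end{aligned}
\end{equation}
in $Q_\tau$, with homogeneous Neumann conditions and $p(\tau)=\rho(\tau)=0$. (In \cite{GLR} the variable $\rho$ is called $r$.) A weak solution consists of $p,\rho\in C([0,\tau];L^2)$ vanishing at $\tau$ and $q\in L^2(Q_\tau)$, such that \eqref{adj} holds weakly. The states and adjoint states of \cite{GLR} are weak solutions in our sense.

\begin{thm}[Unique solvability of the adjoint system]\label{thm:adj}
Under Assumption~\ref{ass:main}, the adjoint system has exactly one weak solution. It satisfies \eqref{adj} almost everywhere, and
\begin{gather*}
p\in H^1(0,\tau;L^2)\cap C([0,\tau];W),\qquad q\in L^2(0,\tau;W),\\
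\rho\in H^1(0,\tau;L^2)\cap C([0,\tau];H^1)\cap L^2(0,\tau;W).
\end{gather*}
\end{thm}

\begin{thm}[First order necessary optimality conditions]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $(u_*,\tau_*)\in\Uad\times[0,T]$ be a minimizer of \eqref{P} with state $(\varphi_*,\mu_*,\sigma_*)$ and adjoint state $(p,q,\rho)$. Then
\begin{equation}\label{fonc:u}
\beta_u\int_Q u_*(u-u_*)-\alpha\int_{Q_{\tau_*}}h(\varphi_*)\,p\,(u-u_*)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}
If Assumption~\ref{ass:time} holds as well, then
\begin{equation}\label{fonc:tau}
\begin{aligned}
&\beta_T+\frac{\beta_Q}{2}\norm{(\varphi_*-\varphi_Q)(\tau_*)}_{L^2}^2+\frac{\beta_S}{2r}\int_\Omega\big(\varphi_*(\tau_*)-\varphi_*(\tau_*-r)\big)\\
&+\frac{\beta_\Omega}{2r}\Big(\norm{(\varphi_*-\varphi_\Omega)(\tau_*)}_{L^2}^2-\norm{(\varphi_*-\varphi_\Omega)(\tau_*-r)}_{L^2}^2\Big)
\begin{cases}\ge0&\text{if }\tau_*=0,\\ =0&\text{if }0<\tau_*<T,\\ \le0&\text{if }\tau_*=T.\end{cases}
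\end{aligned}
\end{equation}
\end{thm}

\section{Results on the state equations}\label{sec:state}

\subsection{Auxiliary problems}

Define $E(t):=e^{-tB\Delta^2}$ and $G(t):=e^{t\Delta}$ by expansion in the basis $(e_i)$, and write $(K*f)(t):=\int_0^tK(t-s)f(s)\dd s$.

\begin{lemma}\label{lem:lin}
\textup{(i)} Let $L=B\Delta^2$ or $L=-\Delta$, so that $D(L^{1/2})$ is $W$ or $H^1$, and $D(L)$ is $\{v\in W:\Delta v\in W\}$ or $W$, respectively. Then $(v_0,f)\mapsto v:=e^{-tL}v_0+e^{-tL}*f$ is a bounded map from $D(L^{1/2})\times L^2(Q)$ to
\[
H^1(0,T;L^2)\cap C([0,T];D(L^{1/2}))\cap L^2(0,T;D(L)),
\]
and $\pd_tv+Lv=f$, $v(0)=v_0$.

\textup{(ii)} For $f\in L^2$ and $0<t\le T$,
\begin{equation}\label{smooth}
\norm{E(t)f}_{L^\infty}+\norm{\Delta E(t)f}_{L^\infty}+\norm{G(t)f}_{L^2}\le Ct^{-7/8}\norm{f}_{L^2}.
\end{equation}
If $f\in L^\infty(0,T;L^2)$, then $\Delta E*f\in C(\overline Q)$.
\end{lemma}

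\begin{proof}
(i) Let $Le_i=\ell_ie_i$. The Fourier coefficients of $v$ solve $v_i'+\ell_iv_i=f_i$. Squaring and integrating gives
\[
\ell_iv_i(t)^2+\int_0^t\big(\abs{v_i'}^2+\ell_i^2v_i^2\big)=\ell_iv_i(0)^2+\int_0^tf_i^2 .
\]
Summing over $i$ shows that the Fourier series of $v$ converges in the stated space, with the stated bound.

(ii) We have $\norm{G(t)f}_{L^2}\le\norm f_{L^2}$, and $\norm{\Delta^jE(t)f}_{L^2}\le Ct^{-j/2}\norm f_{L^2}$ for $j=0,1,2$ because $\lambda^je^{-tB\lambda^2}\le Ct^{-j/2}$ for $\lambda\geq0$. The first inequality in \eqref{GN} therefore gives $\norm{\Delta^jE(t)f}_{L^\infty}\le Ct^{-j/2-3/8}\norm f_{L^2}$ for $j=0,1$, and \eqref{smooth} follows. For bounded $f$, the function $t\mapsto\Delta E(\varepsilon)(E*f)(\max\{t-\varepsilon,0\})$ is continuous with values in $C(\overline\Omega)$. By \eqref{smooth} it differs from $\Delta E*f$ by $O(\varepsilon^{1/8})$ uniformly on $\overline Q$.
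\end{proof}

\begin{lemma}\label{lem:fix}
Let $X$ be a Banach space, and let $\cT$ map $C([0,T];X)$ to itself with
\begin{equation}\label{volterra}
\norm{(\cT y-\cT\bar y)(t)}_X\le\kappa\int_0^t(t-s)^{-7/8}\norm{(y-\bar y)(s)}_X\dd s
\end{equation}
for all $y,\bar y$ and $t$. Then $\cT$ has a unique fixed point $y$. There is a constant $c$, depending only on $\kappa$ and $T$, such that every $\bar y$ satisfies
\begin{equation}\label{residual}
\norm{y-\bar y}_{C([0,T];X)}\le c\,\norm{\cT\bar y-\bar y}_{C([0,T];X)}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\gamma>0$ with $\kappa\int_0^Te^{-\gamma s}s^{-7/8}\dd s\le\frac12$. In the equivalent norm $\norm y_\gamma:=\max_te^{-\gamma t}\norm{y(t)}_X$, the map $\cT$ is a contraction with constant $\frac12$. Its fixed point satisfies $\norm{y-\bar y}_\gamma\le\frac12\norm{y-\bar y}_\gamma+\norm{\cT\bar y-\bar y}_\gamma$.
\end{proof}

Now fix $M>\norm{\varphi_0}_{L^\infty}$ and $u\in\cU$. Let $\hat\varphi$ and $\hat\sigma$ be the pointwise projections of $\varphi$ onto $[-M,M]$ and of $\sigma$ onto $[0,1]$, and set $\hat F:=F(\hat\varphi,\hat\sigma,u)$. With $X:=C(\overline\Omega)\times L^2$, we define on $C([0,T];X)$ the map
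\begin{equation}\label{T}
\cT_u(\varphi,\sigma):=\big(E\varphi_0+E*\hat F_1+\Delta E*\hat F_2,\;\; G\sigma_0+G*\hat F_3\big).
\end{equation}
The function $\hat F$ is bounded and globally Lipschitz in $(\varphi,\sigma)$, uniformly in $u$. By Lemma~\ref{lem:lin}, $\cT_u$ maps $C([0,T];X)$ to itself and satisfies \eqref{volterra}, with $\kappa$ depending on $M$ but not on $u$. Hence it has a unique fixed point.

\begin{lemma}\label{lem:trunc}
The fixed point $(\varphi,\sigma)$ of $\cT_u$ satisfies $0\le\sigma\le1$. If $\abs\varphi\le M$ on $\overline\Omega\times[0,t_1]$, then on this time interval $\varphi$, $\mu:=A\Psi'(\varphi)-B\Delta\varphi$ and $\sigma$ have the regularity \eqref{reg} and solve \eqref{state}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lin}(i), $\sigma$ has the regularity in \eqref{reg} and $\pd_t\sigma-\Delta\sigma=\hat F_3$. We have $\hat F_3\ge0$ where $\sigma<0$, and $\hat F_3\le0$ where $\sigma>1$. Testing with $\sigma-\hat\sigma$ thus gives $\frac{\mathrm d}{\mathrm dt}\norm{\sigma-\hat\sigma}_{L^2}^2\le0$. Since $\sigma_0=\hat\sigma_0$, we get $\sigma=\hat\sigma$.

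On $[0,t_1]$ we now have $\hat F=F$. Lemma~\ref{lem:lin}(i), applied to each term in \eqref{T}, shows that $\varphi\in L^2(0,t_1;W)$. The chain rule and the second inequality in \eqref{GN} give
\[
\norm{\Psi'(\varphi)}_{H^2}\le C_M\big(1+\norm\varphi_{H^2}+\norm{\nabla\varphi}_{L^4}^2\big)\le C_M\big(1+\norm\varphi_{H^2}\big),
\]
and $\pd_\nu\Psi'(\varphi)=\Psi''(\varphi)\pd_\nu\varphi=0$. Hence $F_2\in L^2(0,t_1;W)$, so that $\varphi=E\varphi_0+E*(F_1+\Delta F_2)$. Applying Lemma~\ref{lem:lin}(i) again, we obtain $\pd_t\varphi+B\Delta^2\varphi=F_1+\Delta F_2$ with $\varphi\in H^1(0,t_1;L^2)\cap C([0,t_1];W)$ and $\Delta\varphi\in L^2(0,t_1;W)$. This gives \eqref{state:phi}, the regularity of $\mu$, and, by elliptic regularity, $\varphi\in L^2(0,t_1;H^3)$.
\end{proof}

\subsection{Existence and uniqueness}\label{sec:exist}

\paragraph{Existence.} Let $t_1$ be as in Lemma~\ref{lem:trunc}. The constants in this paragraph do not depend on $M$, $t_1$ or $u$. On $[0,t_1]$ we have $\abs{F_1}\le\cP+\cA+\alpha$, and by \eqref{reg} the energy $\cE:=\int_\Omega(A\Psi(\varphi)+\frac B2\abs{\nabla\varphi}^2)$ is absolutely continuous with $\cE'=\int_\Omega\mu\,\pd_t\varphi$. Poincar\'e's inequality yields
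\[
\cE'+\norm{\nabla\mu}_{L^2}^2=\int_\Omega F_1\mu\le C\norm{\nabla\mu}_{L^2}+C\Big|\int_\Omega\mu\Big|.
\]
By (A4), $\abs{\int_\Omega\mu}=A\abs{\int_\Omega\Psi'(\varphi)}\le C(1+\cE)$. Therefore $\cE'\le C(1+\cE)$, and $\cE\le C$ by Gronwall's inequality. Since also $\abs{\frac{\mathrm d}{\mathrm dt}\int_\Omega\varphi}=\abs{\int_\Omega F_1}\le C$, we find $\norm\varphi_{H^1}\le C$. The cubic growth of $\Psi'$ and the embedding $H^1\subset L^6$ then give $\norm{F_2}_{L^2}\le C$. Inserting the bounds for $F_1$ and $F_2$ into \eqref{T} and using \eqref{smooth}, we arrive at
\[
\norm{\varphi(t)}_{L^\infty}\le C\norm{\varphi_0}_{H^2}+C\int_0^Ts^{-7/8}\dd s=:M_0\qquad\text{for }t\in[0,t_1].
\]
Choose $M>\max\{M_0,\norm{\varphi_0}_{L^\infty}\}$. If the continuous function $t\mapsto\norm{\varphi(t)}_{L^\infty}$ reached $M$, the first time $t_1$ at which it did so would contradict this bound. So we may take $t_1=T$, and Lemma~\ref{lem:trunc} provides a solution with the regularity \eqref{reg} and $\abs\varphi\le M_0$.

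\paragraph{Uniqueness.} The Fourier coefficients of a weak solution satisfy
\[
\varphi_i'+B\lambda_i^2\varphi_i=(F_1)_i-\lambda_i(F_2)_i,\qquad\sigma_i'+\lambda_i\sigma_i=(F_3)_i ,
\]
as one sees by testing with $e_i$ and eliminating $\mu_i$. Solving these scalar equations shows that $(\varphi,\sigma)$ is the fixed point of $\cT_u$ whenever $M>\norm\varphi_{C(\overline Q)}$. Hence any two weak solutions coincide.

\subsection{Continuous dependence}

Keep $M$ as in the existence proof, and let $y=(\varphi,\sigma)$ and $\bar y=(\bar\varphi,\bar\sigma)$ belong to $u,\bar u\in\cU$. The control enters only $F_1$, so
\[
\cT_u\bar y-\bar y=\cT_u\bar y-\cT_{\bar u}\bar y=\big(-\alpha E*(h(\bar\varphi)(u-\bar u)),\,0\big).
\]
Thus \eqref{residual} becomes
\begin{equation}\label{dep}
\norm{y-\bar y}_{C([0,T];X)}\le C\norm{E*(h(\bar\varphi)(u-\bar u))}_{C(\overline Q)}.
\end{equation}
By Lemma~\ref{lem:lin}(i), the operator $f\mapsto E*f$ is bounded from $L^2(Q)$ to $C(\overline Q)$. This gives \eqref{lip} and completes the proof of Theorem~\ref{thm:state}. \qed

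\section{Existence of a minimizer}\label{sec:min}

The set $\Uad$ is bounded, closed and convex in $L^2(Q)$. A minimizing sequence therefore has a subsequence with $u_n\rightharpoonup u_*\in\Uad$ weakly in $L^2(Q)$ and $\tau_n\to\tau_*\in[0,T]$. By Lemma~\ref{lem:lin}(i) and the compact embedding recalled in Section~\ref{sec:results}, $f\mapsto E*f$ is compact from $L^2(Q)$ to $C(\overline Q)$. Hence \eqref{dep}, with $\bar u=u_*$, shows that $\varphi_n\to\varphi_*$ uniformly. All terms of \eqref{cost} then converge, except possibly $\frac{\beta_u}2\norm{u_n}_{L^2(Q)}^2$, which is weakly lower semicontinuous. So $(u_*,\tau_*)$ is a minimizer, and Theorem~\ref{thm:min} is proved. \qed

\section{First order necessary optimality conditions}\label{sec:fonc}

\subsection{Unique solvability of the adjoint system}

Let $\bar F_\varphi$, $\bar F_\sigma$ and $\bar F_u$ be the partial derivatives of \eqref{F} at $(\bar\varphi,\bar\sigma,\bar u)$. They belong to $L^\infty(Q)^3$. With $z:=(p,q,\rho)$, system \eqref{adj} reads
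\begin{equation}\label{adj2}
-\pd_tp+B\Delta q=z\cdot\bar F_\varphi+g,\qquad q=\Delta p,\qquad-\pd_t\rho-\Delta\rho=z\cdot\bar F_\sigma .
\end{equation}
Replace $t$ by $\tau-t$ in all functions. Testing with $e_i$ as before, we see that the weak solutions are exactly the solutions $z\in L^2(Q_\tau)^3$ of
\[
z=\big(E*(z\cdot\bar F_\varphi+g),\;\;\Delta E*(z\cdot\bar F_\varphi+g),\;\;G*(z\cdot\bar F_\sigma)\big).
\]
By Lemma~\ref{lem:lin}(i), the right-hand side always lies in $C([0,\tau];(L^2)^3)$. By \eqref{smooth}, it satisfies \eqref{volterra} on $[0,\tau]$ with $X=(L^2)^3$. Lemma~\ref{lem:fix} gives a unique solution, and Lemma~\ref{lem:lin}(i) gives its regularity. This proves Theorem~\ref{thm:adj}. \qed

\subsection{The optimality condition for the control}

Let $z$ be the adjoint state of $(\bar u,\tau):=(u_*,\tau_*)$. For $u\in\cU$, denote by $\delta u$, $\delta\varphi$, $\delta\mu$, $\delta\sigma$ and $\delta F$ the differences between the quantities belonging to $u$ and to $u_*$. They satisfy
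\[
\delta F_1=\pd_t\delta\varphi-\Delta\delta\mu,\qquad\delta F_2=\delta\mu+B\Delta\delta\varphi,\qquad\delta F_3=\pd_t\delta\sigma-\Delta\delta\sigma .
\]
Multiply these equations by $p$, $q$ and $\rho$, add them, and integrate by parts over $Q_\tau$. There are no boundary terms: all functions lie in $L^2(0,\tau;W)$, $\delta\varphi$ and $\delta\sigma$ vanish at $t=0$, and $p$ and $\rho$ vanish at $t=\tau$. The terms with $\delta\mu$ cancel because $q=\Delta p$. By \eqref{adj2},
\[
\int_{Q_\tau}z\cdot\delta F=\int_{Q_\tau}\Big((z\cdot\bar F_\varphi+g)\,\delta\varphi+(z\cdot\bar F_\sigma)\,\delta\sigma\Big).
\]
Let $R:=\delta F-\bar F_\varphi\delta\varphi-\bar F_\sigma\delta\sigma-\bar F_u\delta u$ be the Taylor remainder. Since $z\cdot\bar F_u=-\alpha h(\varphi_*)p$, the last identity says that
\begin{equation}\label{dual}
\int_{Q_\tau}g\,\delta\varphi=-\alpha\int_{Q_\tau}h(\varphi_*)\,p\,\delta u+\int_{Q_\tau}z\cdot R .
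\end{equation}
The function $F$ is $C^2$ in $\varphi$ and affine in $(\sigma,u)$, and its arguments are uniformly bounded. Hence $\abs R\le C\abs{\delta\varphi}(\abs{\delta\varphi}+\abs{\delta\sigma}+\abs{\delta u})$ pointwise, and \eqref{lip} gives $\norm R_{L^2(Q)}\le C\norm{\delta u}_{L^2(Q)}^2$.

Now expand the squares in \eqref{cost}, noting that $\delta\varphi=0$ for $t\le0$. Using first \eqref{lip} and then \eqref{dual}, we obtain
\begin{align*}
\cJ(u,\tau)-\cJ(u_*,\tau)&=\beta_u\int_Qu_*\,\delta u+\int_{Q_\tau}g\,\delta\varphi+O\big(\norm{\delta u}_{L^2(Q)}^2\big)\\
&=\beta_u\int_Qu_*\,\delta u-\alpha\int_{Q_\tau}h(\varphi_*)\,p\,\delta u+O\big(\norm{\delta u}_{L^2(Q)}^2\big).
\end{align*}
Given $u\in\Uad$, apply this to the admissible control $u_*+\varepsilon(u-u_*)$ with $0<\varepsilon\le1$. The left-hand side is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields \eqref{fonc:u}.

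\subsection{The optimality condition for the treatment time}

Under Assumption~\ref{ass:time}, the spatial integrals in the first line of \eqref{cost}, evaluated at $\varphi_*$, are continuous in $t$. By the fundamental theorem of calculus, $\cJ(u_*,\cdot)$ is continuously differentiable on $[0,T]$, and its derivative at $\tau_*$ is the left-hand side of \eqref{fonc:tau}. Since $\tau_*$ minimizes this function on $[0,T]$, \eqref{fonc:tau} follows. The proof of Theorem~\ref{thm:main} is complete. \qed

\begin{remark}\label{rem:proj}
Let $\Uad=\cU$ and extend $p$ by zero for $t>\tau_*$. As observed in \cite{GLR}, \eqref{fonc:u} is then a projection formula, namely $u_*=\max\{0,\min\{1,\alpha\beta_u^{-1}h(\varphi_*)p\}\}$. By Theorem~\ref{thm:adj} the extended $p$ is continuous on $\overline Q$, and hence so is $u_*$. The minimizer provided by Theorem~\ref{thm:min} thus belongs to the smaller set $\cU\cap L^\infty(0,T;L^\infty)$ used in \cite{GLR}, and is a minimizer over that set too.
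\end{remark}

\end{document}
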